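# Simultaneous Estimation of Sensitivity Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Veiga and Gamboa reduced the efficient estimation of a Sobol index to that of a crossed quadratic functional with a given kernel. We determine how far their rate extends when the kernel, or the transformation of the output, is not fixed in advance. The density of $(X,Y)$ on $[0,1]^{d_1}\times[0,1]^{d_2}$ is bounded above and away from zero. It lies in a known periodic Sobolev ellipsoid with regularity $s$ in $x$ and $t$ in $y$. Put $u=d_1/s$ and $v=d_2/t$.

The minimax rate for estimating simultaneously all crossed quadratic functionals whose kernel is bounded by one and free of $x$ is $n^{-1/(2+v)}+n^{-4/(4+u+v)}$. The largest Sobol index over all output transformations, which is the squared maximal correlation, can be estimated uniformly at rate $n^{-1/2}$ if and only if $u+v\le4$. When $|u-v|<4$, or when both marginals are uniform, its minimax rate is $n^{-1/2}+n^{-4/(4+u+v)}$. This is the rate that Da Veiga and Gamboa obtained for a single functional. Upper and lower bounds match up to constants, and no spectral gap is assumed for them.

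*AMS Subject Classification:* 62G05, 62G20, 62C20, 62H20

## 1. Introduction

Global sensitivity analysis measures how much of the uncertainty in the output of a computer code is due to each input. Its most common tool is the Sobol index (Sobol' 1993), the share of the output variance explained by an input. This share depends on the scale on which the output is read. An input may have no effect on the mean of $Y$ and a large effect on the probability that $Y$ exceeds a threshold. One therefore studies the indices of transformed outputs $\varphi(Y)$ (Raguet and Marrel 2018), often for many $\varphi$ on the same sample.

For one fixed $\varphi$ the theory is well developed. Following Laurent (1996), Da Veiga and Gamboa (2013) built an efficient estimator when the joint density lies in an ellipsoid. Their main tool is an estimator of crossed quadratic functionals with error $n^{-1/2}+|M_n|^{1/2}/n$, where $M_n$ is the set of retained coefficients of the joint density. Efficient estimators and influence functions have since been studied by Da Veiga et al. (2023), Klein et al. (2024) and Dette and Han (2026). On Hölder classes, the critical smoothness of the regression function is one quarter of the input dimension (Robins et al. 2008, 2009; Newey and Robins 2018; McClean et al. 2024).

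Less is known when $\varphi$ varies. Cramér–von Mises indices average over indicator functions (Klein et al. 2024; Dette and Han 2026). Fuchs (2024) estimates consistently the copula of two conditionally independent outputs. The supremum of the Sobol index over $\varphi$ is the square of the maximal correlation of Rényi (1959). For this quantity there are consistent estimators (Breiman and Friedman 1985; Dauxois and Nkiet 1998) and limit laws for finite tables (Sethuraman 1990). We know of no minimax rate on smoothness classes, either for the whole family of indices or for its supremum.

In this paper we obtain both, for densities in a periodic Sobolev ellipsoid that are bounded above and away from zero. The term $|M_n|^{1/2}/n$ turns out to be improvable for each single functional, and unavoidable for the family. For the largest index, we prove that the rate of Da Veiga and Gamboa is always a lower bound. It is attained, with unknown marginals, in a range of regularities that contains the whole parametric regime. Their condition $|M_n|=o(n)$ is thus, apart from the boundary case, the exact condition for estimating this index uniformly at rate $n^{-1/2}$.

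Several ingredients are borrowed.

- The factor $\sqrt{kl}$ in the estimation of the Gram matrix of a long $l\times k$ matrix is familiar from Florescu and Perkins (2016) and Cai and Zhang (2018).
- Our main lower bound is a rank-one version of the random sign constructions used for quadratic functionals (Bickel and Ritov 1988) and for independence testing (Berrett et al. 2021; Albert et al. 2022).
- The upper bounds use double cross-fitting (Newey and Robins 2018), trace duality as in Koltchinskii et al. (2011), and an inequality of Brailovskaya and van Handel (2024).

Section 2 introduces the quantities of interest. Section 3 gives the model, the estimators and the main results. Section 4 applies them to Sobol indices and to the Pick-Freeze design, and Section 5 discusses their limits. The proofs are in the appendix.

## 2. Global sensitivity analysis

Let $Y=\Phi(\boldsymbol\tau)$ be the output of a code with random inputs, and let $X$ be one input or a group of inputs. As in Da Veiga and Gamboa (2013), the data are $n$ independent copies of $(X,Y)$, with joint density $f$. The Sobol index of $\varphi(Y)$ is
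$$
\Sigma(\varphi)=\frac{\operatorname{Var}\mathbb E(\varphi(Y)\mid X)}{\operatorname{Var}\varphi(Y)} .
$$
The crossed quadratic functional with kernel $\eta$ is
$$
\theta(f,\eta)=\iiint\eta(x,y,y')f(x,y)f(x,y')\,dx\,dy\,dy'.
$$
When $\eta$ does not depend on $x$, we have $\theta(f,\eta)=\iint\eta\,q_f$, where
$$
q_f(y,y')=\int f(x,y)f(x,y')\,dx .
$$

Suppose that $X$ is uniform. Then $q_f$ is the density of a Pick-Freeze pair, that is, of two outputs drawn independently given the same $X$ (Janon et al. 2014). In particular $\theta(f,\varphi\otimes\varphi)=\mathbb E[\mathbb E(\varphi(Y)\mid X)^2]$. Our first problem is to estimate $\theta(f,\eta)$ for all $\eta(y,y')$ bounded by one, with the supremum inside the risk. For uniform $X$, this is estimation of the Pick-Freeze law in total variation.

Our second problem is to estimate
$$
\Sigma^*=\sup\{\Sigma(\varphi):0<\operatorname{Var}\varphi(Y)<\infty\}.
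$$
This number vanishes only if $X$ and $Y$ are independent, and a small value justifies neglecting the main effect of $X$ on every scale. It equals the squared maximal correlation, so it is symmetric in $X$ and $Y$.

## 3. Model frame and method

Let $X\in[0,1]^{d_1}$ and $Y\in[0,1]^{d_2}$. We use the orthonormal basis $\alpha_i(x)=\cos(2\pi i\cdot x)+\sin(2\pi i\cdot x)$, $i\in\mathbb Z^{d_1}$, and the analogous basis $\beta_j(y)$, $j\in\mathbb Z^{d_2}$. Write $f_{ij}=\iint f\alpha_i\beta_j$, and let $|i|$ be the maximum norm of a frequency. Fix $s,t,L>0$ and $0<c_0<1<c_1$. The class $\mathcal F$ consists of the densities satisfying the following assumptions.

**A1.** $\sum_{i,j}(|i|^{2s}+|j|^{2t})f_{ij}^2\le L^2$.

**A2.** $c_0\le f\le c_1$.

We denote by $\mathcal F_X$ the subclass where $X$ is uniform, and by $\mathcal F_{XY}$ the subclass where both marginals are uniform. Set
$$
u=\frac{d_1}{s},\qquad v=\frac{d_2}{t},\qquad a=n^{-2/(4+u+v)},\qquad \delta_n=a^2,\qquad \varepsilon_n=n^{-1/(2+v)} .
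$$
Constants $c,C>0$ depend only on the parameters of $\mathcal F$, and $n$ is taken large enough. We discard at most five observations so that $6$ divides $n$. The operator, Hilbert–Schmidt and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. For functions, $\|\cdot\|_2$ is the $L^2$ norm.

Da Veiga and Gamboa work with $d_1=d_2=1$. On the ellipsoid A1, their calibration leads to
$$
M_n=\{(i,j):|i|^s\le1/a,\ |j|^t\le1/a\},\qquad |M_n|^{1/2}/n\asymp\delta_n .
$$
Their error bound is then $n^{-1/2}+\delta_n$, and their condition $|M_n|=o(n)$ reads $u+v<4$.

### 3.1. Simultaneous estimation of quadratic functionals

We start with an elementary benchmark. For a single kernel there is no need to truncate in $y$, and one recovers the classical rate for a quadratic functional in the variable $x$.

**Lemma 3.1.** *For each $\eta(x,y,y')$ with $|\eta|\le1$, there is an estimator $\hat\theta$ such that*
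$$
\sup_{f\in\mathcal F}\mathbb E|\hat\theta-\theta(f,\eta)|\le C\big(n^{-1/2}+n^{-4/(4+u)}\big).
$$

We now build one estimator for all kernels $\eta(y,y')$. If $u<4+3v$, first decrease $s$ until $u=4+3v$. This enlarges $\mathcal F$ and leaves $\max(\varepsilon_n,\delta_n)$ unchanged.

Let $I_0=\{i:|i|\le1\}$, let $I_p=\{i:2^{p-1}<|i|^s\le2^p\}$ for $p\ge1$, and let $J_m=\{j:|j|^t\le2^m\}$. Let $F_{pm}$ be the matrix of the $f_{ij}$ with rows $j\in J_m$ and columns $i\in I_p$, padded with zeros when needed. Define
$$
Q_{pp}=F_{pp}F_{pp}^\top,\qquad Q_{pm}=F_{pm}F_{pm}^\top-F_{p,m-1}F_{p,m-1}^\top\quad(m>p).
$$
The coefficient matrix of $q_f$ is $\sum_{0\le p\le m}Q_{pm}$. By A1, $\|F_{pm}\|_2\le(1+2L)2^{-p}$ and $\|F_{pm}-F_{p,m-1}\|_2\le2L\,2^{-m}$. Hence
$$
\|Q_{pm}\|_*\le C_12^{-p-m},\qquad C_1=2(1+2L)^2. \tag{1}
$$

Split the sample in halves. In each product defining $Q_{pm}$, replace the two factors by their empirical versions from the two halves, and call the result $\tilde Q_{pm}$. Let $\hat Q_{pm}$ be its Hilbert–Schmidt projection on the nuclear ball (1). With $\tau_{pm}=2^{(up+vm)/2}/n$, keep the blocks in
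$$
\Lambda=\{(p,m):0\le p\le m,\ 2^{-m}\ge\varepsilon_n,\ \tau_{pm}\le2^{-p-m}\}.
$$
Finally, let $\hat q_n$ be the function with coefficient matrix $\sum_\Lambda\hat Q_{pm}$.

**Theorem 3.2.** *For all $s,t>0$,*
$$
\sup_{f\in\mathcal F}\mathbb E\|\hat q_n-q_f\|_2\le C(\varepsilon_n+\delta_n).
$$
*In particular, the same bound holds for $\mathbb E\sup_\eta|\iint\eta\,\hat q_n-\theta(f,\eta)|$, where $\eta$ ranges over the kernels $\eta(y,y')$ bounded by one.*

The next theorem shows that this rate is optimal, even for product kernels and known marginals.

**Theorem 3.3.** *For all $s,t>0$ and every family of estimators $(\hat\theta_\varphi)$,*
$$
\sup_{f\in\mathcal F_{XY}}\mathbb E\sup_{|\varphi|\le1}|\hat\theta_\varphi-\theta(f,\varphi\otimes\varphi)|\ge c(\varepsilon_n+\delta_n).
$$

The rate has an elbow at $u=4+3v$. Up to that point, the function $q_f$ of $2d_2$ variables is estimated at the usual rate for a density of $d_2$ variables. Beyond it, the exact rate is $\delta_n\asymp|M_n|^{1/2}/n$.

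### 3.2. Main theorem

We turn to $\Sigma^*$, with the original value of $s$. By symmetry we may assume $u\ge v$, exchanging $X$ and $Y$ otherwise. Let
$$
\mathcal U=\operatorname{span}\{\alpha_i:|i|^s\le1/a\},\qquad \mathcal V=\operatorname{span}\{\beta_j:|j|^t\le1/a\}.
$$
Let $\widehat{\operatorname{Var}}\,\varphi$ be the empirical variance of $\varphi(Y)$ on the whole sample. We estimate the numerator of $\Sigma(\varphi)$ in one of two ways.

**(a) Unknown marginals.** Split the sample in three equal parts, with empirical means $P_1,P_2,P_3$. Let $\hat m_i$ be the least squares fit of $\varphi(Y)$ on $\mathcal U$ in part $i$. With indices modulo $3$, put
$$
\hat V(\varphi)=\widehat{\operatorname{Var}}\,\varphi-\frac13\sum_{i=1}^3P_i\big[(\varphi(Y)-\hat m_{i+1}(X))(\varphi(Y)-\hat m_{i+2}(X))\big].
$$

**(b) Uniform $X$.** Split the sample in halves and put
$$
\hat V(\varphi)=\sum_{0<|i|^s\le1/a}P_1[\varphi(Y)\alpha_i(X)]\;P_2[\varphi(Y)\alpha_i(X)].
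$$

In both cases, $\hat\Sigma_n^*$ is the maximum of $\hat V(\varphi)/\widehat{\operatorname{Var}}\,\varphi$ over nonzero $\varphi\in\mathcal V$ with $\int\varphi=0$, clipped to $[0,1]$. It is computed as a generalized eigenvalue. We set it to zero if one of the empirical Gram matrices is singular.

**Theorem 3.4.** *Let $u\ge v$.*

*(i) If $u<4+v$, estimator (a) satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E|\hat\Sigma_n^*-\Sigma^*|\le C(n^{-1/2}+\delta_n).
$$

*(ii) Estimator (b) satisfies the same bound on $\mathcal F_X$, with no upper restriction on $u$.*

*(iii) Suppose that $u+v<4$. Fix $f\in\mathcal F$ such that $\Sigma^*>0$ and the centred maximizer $\varphi_*$ of variance one is unique up to sign. Put $m_*(X)=\mathbb E(\varphi_*(Y)\mid X)$ and*
$$
h=2\varphi_*(Y)m_*(X)-m_*(X)^2-\Sigma^*\varphi_*(Y)^2 .
$$
*Then estimator (a) satisfies $\sqrt n(\hat\Sigma^*_n-\Sigma^*)\to\mathcal N(0,\mathbb Eh^2)$ in distribution. It is asymptotically efficient at $f$ if A1 and A2 hold with a positive margin.*

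Parts (i) and (ii) cover multiple and nearly multiple maximizers, as well as densities close to independence. They cannot be improved.

**Theorem 3.5.** *For all $s,t>0$ and every estimator $\hat\Sigma$,*
$$
\sup_{f\in\mathcal F_{XY}}\mathbb E|\hat\Sigma-\Sigma^*|\ge c(n^{-1/2}+\delta_n).
$$

Since $u+v\le4$ implies $|u-v|<4$, Theorems 3.4 and 3.5 show that $\Sigma^*$ can be estimated at rate $n^{-1/2}$ uniformly on $\mathcal F$ if and only if $u+v\le4$.

## 4. Application to the estimation of sensitivity indices

### 4.1. All transformations of the output

**Corollary 4.1.** *Fix a sufficiently small $\kappa_0>0$. On $\mathcal F_X$, the minimax risk for the loss*
$$
\sup\big\{|\hat\Sigma(\varphi)-\Sigma(\varphi)|:\ |\varphi|\le1,\ \operatorname{Var}\varphi(Y)\ge\kappa_0\big\}
$$
*is of order $\varepsilon_n+\delta_n$, with constants that also depend on $\kappa_0$.*

The upper bound therefore applies to a transformation chosen after seeing the data. The table gives the rates on $\mathcal F_X$ for a scalar output. The first row is an upper bound, and the other two are exact.

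| Target | One input, $s=t$ | $d$ inputs, $s=t=1$ |
|---|---|---|
| One crossed functional | $n^{-1/2}+n^{-4s/(4s+1)}$ | $n^{-1/2}+n^{-4/(4+d)}$ |
| Largest index | $n^{-1/2}+n^{-2s/(2s+1)}$ | $n^{-1/2}+n^{-4/(5+d)}$ |
| All indices (Corollary 4.1) | $n^{-s/(2s+1)}$ | $n^{-1/3}+n^{-4/(5+d)}$ |

Consider one uniform input and $1/4\le s=t<1/2$. The index of each fixed bounded nonconstant transformation can be estimated at rate $n^{-1/2}$, but the largest index cannot.

### 4.2. Comparison with the Pick-Freeze design

The Pick-Freeze design observes $n$ independent triples $(X,Y,Y')$, and so samples directly from $q_f$. The elbow in Theorem 3.2 tells when this improves the rate.

**Corollary 4.2.** *On $\mathcal F_X$, the minimax $L^1$ risk for estimating $q_f$ from $n$ Pick-Freeze triples lies between $c\,\varepsilon_n$ and $C\varepsilon_n\sqrt{\log n}$. Hence an ordinary sample does at least as well, up to a constant, when $u\le4+3v$. It is worse by a power of $n$ when $u>4+3v$.*

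For $s=t=1$ and a scalar output, replication improves the rate exactly for groups of eight or more inputs.

## 5. Discussion and conclusions

The bound of Da Veiga and Gamboa counts frequencies in both the input and the output. For one functional, only the input frequencies need to be counted. For the whole family, and for the largest index, both counts enter the minimax risk.

Some questions are not settled here. We have not found the exact rate for $\Sigma^*$ when $|u-v|\ge4$ and the marginals are unknown, although Theorem 3.5 excludes the parametric rate there. The lower bound $\delta_n$ is proved near independence, so it does not show that $u+v<4$ is necessary for the pointwise limit in Theorem 3.4(iii). Our estimators use the regularities $s$ and $t$. Finally, the lower bounds concern the sample of pairs $(X,Y)$, and not procedures that also exploit the other inputs of the code.

## Appendix A. Proofs of Theorems

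### A.1. Proof of Lemma 3.1

We may symmetrize $\eta$ in $(y,y')$. Let $Ng(x,y)=\int\eta(x,y,y')g(x,y')dy'$. This operator is self-adjoint and $\|N\|\le1$. Let $\Pi$ be the projection, in $x$ only, on the $k$ lowest frequencies.

Take the U-statistic whose kernel is the integral kernel of $2\Pi N-\Pi N\Pi$. This is the estimator of Da Veiga and Gamboa without truncation in $y$. Its bias is $-\langle f-\Pi f,N(f-\Pi f)\rangle=O(k^{-2/u})$.

The operator has norm at most $3$ and $f\le c_1$, so the first-order Hoeffding projections have bounded variance. For fixed $(y,y')$, the kernel has $L^2(dx\,dx')$ norm at most $3\sqrt k$, since it is built from a projection of rank $k$ and a multiplication bounded by one. The variance is therefore at most $C(1/n+k/n^2)$. Take $k\asymp n^{2u/(4+u)}$. ∎

### A.2. Two bounds for random matrices

We use the following norm bound of Brailovskaya and van Handel (2024). Let $Z$ be a sum of independent centred $l\times k$ random matrices, each of norm at most $R$. Put $N=k+l$ and
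$$
\sigma^2=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|),\qquad \nu^2=\sup_{\|M\|_2\le1}\mathbb E\langle Z,M\rangle^2 .
$$
Then, with a universal constant,
$$
\mathbb E\|Z\|\le2\sigma+C\big(\nu^{1/2}\sigma^{1/2}\log^{3/4}N+R^{1/3}\sigma^{2/3}\log^{2/3}N+R\log N\big).
$$
The Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Theorem 6.20) gives $(\mathbb E\|Z\|^2)^{1/2}\le C(\mathbb E\|Z\|+R)$. With Young's inequality we obtain
$$
(\mathbb E\|Z\|^2)^{1/2}\le C\big(\sigma+\nu\log^{3/2}N+R\log^2N\big). \tag{2}
$$
We also use the matrix Bernstein inequality (Tropp 2012):
$$
\mathbb P(\|Z\|\ge x)\le N\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big). \tag{3}
$$

In the next two lemmas, constants depend only on $K$.

**Lemma A.1.** *Let $(\xi_i,\zeta_i)\in\mathbb R^l\times\mathbb R^k$, $i\le n$, be independent pairs with $\mathbb E(\xi_i\xi_i^\top\mid\zeta_i)\preceq KI$ and $|\xi_i||\zeta_i|\le b$. Put*
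$$
Z=\frac1n\sum_i\big(\xi_i\zeta_i^\top-\mathbb E\xi_i\zeta_i^\top\big),\qquad \Gamma=\frac1n\sum_i\mathbb E\zeta_i\zeta_i^\top .
$$
*Then*
$$
(\mathbb E\|Z\|^2)^{1/2}\le C\Big(\frac{\operatorname{tr}\Gamma+(l+\log^3N)\|\Gamma\|}{n}\Big)^{1/2}+\frac{Cb\log^2N}{n}. \tag{4}
$$
*Moreover, for every deterministic matrix $M$ with $k$ rows,*
$$
\mathbb E\|ZM\|_2^2\le Kl\,\|\Gamma\|\,\|M\|_2^2/n. \tag{5}
$$

*Proof.* Conditioning on $\zeta_i$ gives $\mathbb EZZ^\top\preceq K(\operatorname{tr}\Gamma)I/n$ and $\mathbb EZ^\top Z\preceq Kl\,\Gamma/n$. The second inequality implies (5). Since $\mathbb E(\xi_i^\top M\zeta_i)^2\le K\mathbb E|M\zeta_i|^2$ for any $l\times k$ matrix $M$, we have $\nu^2\le K\|\Gamma\|/n$. Apply (2) with $R=2b/n$. ∎

The next lemma allows $k$ to exceed $n$.

**Lemma A.2.** *Let $Z,Z'$ be independent $l\times k$ matrices as in Lemma A.1, with $k\le n^K$. For both, suppose that $|\xi_i|\le K\sqrt l$, $|\zeta_i|\le K\sqrt k$ and $\|\Gamma\|\le K$. Suppose also that the $\zeta_i$ of $Z$ take values in a fixed set $\mathcal S$ covered by $n^K$ balls of radius one. If*
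$$
\tau:=(\sqrt{kl}+l)/n\le(\log n)^{-6},
$$
*then $\mathbb E\|ZWZ'^\top\|\le C\tau\|W\|$ for every deterministic $k\times k$ matrix $W$.*

*Proof.* We may take $\|W\|=1$ and $\mathcal S$ inside the ball of radius $K\sqrt k$. Put $H=Z'W^\top$. Since $\log^3N\le C(k+l)$ and $l\log^4n\le n$, Lemma A.1 gives
$$
\mathbb E\|H\|\le C\sqrt{(k+l)/n},\qquad \mathbb E\|H\|_2\le C\sqrt{kl/n}.
$$

Fix $\zeta$ with $|\zeta|\le K\sqrt k+1$. The vector $H\zeta$ is a sum of independent centred vectors of norm at most $Ck\sqrt l/n$. By (5), $\mathbb E|H\zeta|^2\le Ckl/n$. Apply (3) at the centres of the covering and take a union bound. Passing from the centres to $\mathcal S$ costs at most $\|H\|\le\|H\|_2$. Hence
$$
\mathbb E\sup_{\zeta\in\mathcal S}|H\zeta|\le C\big(\sqrt{kl/n}+k\sqrt l/n\big)\log n .
$$

Now condition on $H$ and apply (4) to the pairs $(\xi_i,H\zeta_i)\in\mathbb R^l\times\mathbb R^l$:
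$$
\mathbb E(\|ZH^\top\|\mid H)\le C\Big(\frac{\|H\|_2}{\sqrt n}+\sqrt{\frac ln}\,\|H\|+\frac{\sqrt l\log^2n}{n}\sup_{\mathcal S}|H\zeta|\Big).
$$
The first two terms have expectation at most $C\tau$. The third has expectation at most $C\tau(\sqrt\tau+\tau)\log^3n\le C\tau$. ∎

The covering condition holds when the $\zeta_i$ are deterministic. It also holds for vectors of basis functions $\alpha_i(X)$ with frequencies bounded by a power of $n$, since their Lipschitz constants are then bounded by a power of $n$.

### A.3. Proof of Theorem 3.2

Recall that we may assume $u\ge4+3v$. Fix $(p,m)\in\Lambda$. The matrices in this block have $l\le C2^{vm}$ rows and $k\le C2^{up}\le Cn^2$ columns. Their estimation errors have the form of Lemma A.1, with $\xi=(\beta_j(Y))_j$ and $\zeta=(\alpha_i(X))_i$. The moment conditions follow from A2.

Put $\gamma_1=(u+v)/4>1$ and $\gamma_2=(u-v)/4>0$. Then
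$$
\tau_{pm}=2^{\gamma_1(p+m)-\gamma_2(m-p)}/n,\qquad \delta_n=n^{-1/(1+\gamma_1)}. \tag{6}
$$
On $\Lambda$ we have $\tau_{pm}\le\min(2^{-p-m},2^{\gamma_1(p+m)}/n)\le\delta_n$ and $l/n\le C\varepsilon_n^2$. Thus Lemma A.2 applies.

Write $\tilde Q_{pm}-Q_{pm}=E_1+E_2$, where $E_1$ is linear and $E_2$ is bilinear in the estimation errors. By (5) and Lemma A.2,
$$
\mathbb E\|E_1\|_2\le C2^{-p}\sqrt{2^{vm}/n},\qquad \mathbb E\|E_2\|\le C(\tau_{pm}+\varepsilon_n^2).
$$
Let $D=\hat Q_{pm}-Q_{pm}$. The ball (1) is convex and contains $Q_{pm}$, so
$$
\|D\|_2^2\le\langle E_1+E_2,D\rangle\le\|E_1\|_2\|D\|_2+2C_12^{-p-m}\|E_2\|.
$$
It follows that
$$
\mathbb E\|D\|_2\le C\Big(2^{-p}\sqrt{2^{vm}/n}+2^{-(p+m)/2}\varepsilon_n+\sqrt{2^{-p-m}\tau_{pm}}\Big).
$$

The first two terms sum over $\Lambda$ to at most $C\varepsilon_n$. By (1), so do the omitted blocks with $2^{-m}<\varepsilon_n$. The third term and the remaining omitted blocks contribute at most
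$$
C\sum_{0\le p\le m}\min\Big(2^{-p-m},\sqrt{2^{-p-m}\tau_{pm}}\Big).
$$
Fix $w=m-p$. As $p+m$ grows, the first argument of the minimum decreases geometrically. By (6) the second increases geometrically, because $\gamma_1>1$. They cross at the value $(n2^{\gamma_2w})^{-1/(1+\gamma_1)}$, which therefore bounds the sum at fixed $w$ up to a constant. Summing over $w\ge0$ gives $C\delta_n$. ∎

### A.4. Proof of Theorem 3.3

For $r=1,2$, fix a nonzero smooth function $b_r$ with compact support in $(0,1)^{d_r}$, with $\int b_r=0$ and $|b_r|\le1$. Cut the input cube into $k=K_1^{d_1}$ equal cells. For $\sigma\in\{\pm1\}^k$, let $U_\sigma$ be the function equal on each cell to a translate of $b_1(K_1\,\cdot)$, multiplied by the corresponding sign. Define $W_\omega$, $\omega\in\{\pm1\}^l$, in the same way from $b_2$ and $l=K_2^{d_2}$ output cells.

We have $\|U_\sigma\|_2=\|b_1\|_2$. Interpolation between $L^2$ and a Sobolev norm of integer order gives $\sum_i|i|^{2s}\langle U_\sigma,\alpha_i\rangle^2\le CK_1^{2s}$. The analogous facts hold for $W_\omega$.

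If $U$ and $W$ have integral zero, a density $f=1+U\otimes W$ has uniform marginals and satisfies
$$
\theta(f,\varphi\otimes\varphi)=\Big(\int\varphi\Big)^2+\|U\|_2^2\langle W,\varphi\rangle^2,\qquad \Sigma^*=\|U\|_2^2\|W\|_2^2 . \tag{7}
$$

*The term $\delta_n$.* Take $K_1=\lceil a^{-1/s}\rceil$ and $K_2=\lceil a^{-1/t}\rceil$, so that $n^2a^4\le kl$. For a small constant $\kappa>0$, all the densities
$$
f_{\sigma\omega}=1+\kappa a\,U_\sigma\otimes W_\omega
$$
belong to $\mathcal F_{XY}$. Mix their $n$-fold products over uniform signs, and let $\chi^2$ be the divergence of this mixture from the law of the sample under $f\equiv1$. With independent copies $\sigma',\omega'$ of the signs,
$$
\begin{aligned}
1+\chi^2&=\mathbb E\Big(1+\kappa^2a^2\|b_1\|_2^2\|b_2\|_2^2\,\frac{\langle\sigma,\sigma'\rangle\langle\omega,\omega'\rangle}{kl}\Big)^n\\
&\le\mathbb E\exp\Big(\frac{\kappa^4\langle\omega,\omega'\rangle^2}{2l}\Big)\le(1-\kappa^4)^{-1/2}.
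\end{aligned}
$$
The first inequality uses $1+x\le e^x$ and $\mathbb Ee^{x\langle\sigma,\sigma'\rangle}\le e^{kx^2/2}$. For the second, write $e^{x^2/2}$ as a Gaussian moment generating function and use the same bound for $\omega$.

For small $\kappa$, the two error probabilities of any test between $f\equiv1$ and the mixture thus sum to at least $1/2$. By (7) with $\varphi=W_\omega$, each $f_{\sigma\omega}$ is at distance at least $c\delta_n$ from $f\equiv1$ in the loss of the theorem. Consider the test that rejects when the estimated family is at distance at least $c\delta_n/2$ from that of $f\equiv1$. It errs only if the loss is at least $c\delta_n/2$. The maximal risk is therefore at least $c\delta_n/8$.

*The term $\varepsilon_n$.* Take $K_2=2\lceil\varepsilon_n^{-1/t}\rceil$. Now let $W_\omega$ use only the $l=K_2^{d_2}/2\ge n\varepsilon_n^2$ cells in $\{y_1\ge1/2\}$. Put $W_0(y)=b_2(2y)$, whose support is disjoint from these cells, and
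$$
f_\omega=1+\kappa\,b_1\otimes(W_0+\varepsilon_nW_\omega).
$$
For small $\kappa$ these densities are in $\mathcal F_{XY}$. The Kullback divergences between their $n$-fold products are at most $C\kappa^2n\varepsilon_n^2\le C\kappa^2l$.

By the Varshamov–Gilbert lemma, there are $2^{l/8}$ sign vectors at mutual Hamming distance at least $l/8$. For two of them, set $D=(W_\omega-W_{\omega'})/2$ and $\varphi=W_0+D$, so that $|\varphi|\le1$. By (7),
$$
\theta(f_\omega,\varphi\otimes\varphi)-\theta(f_{\omega'},\varphi\otimes\varphi)=4\kappa^2\varepsilon_n\|b_1\|_2^2\|W_0\|_2^2\|D\|_2^2\ge c\,\varepsilon_n .
$$
Fano's inequality (Tsybakov 2009, Chapter 2) concludes the proof. ∎

### A.5. Proof of Theorem 3.4

**Notation.** Let $A(x)\in\mathbb R^k$ list a basis of $\mathcal U$ that is orthonormal in $L^2(P_X)$. Let $B(y)\in\mathbb R^l$ list an orthonormal basis, in $L^2(P_Y)$, of the $P_Y$-centred functions of $\mathcal V$. These bases are used only in the analysis. We have $k\asymp a^{-u}$ and $l\asymp a^{-v}$. By A2 and $u\ge v$,
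$$
|A|^2\le Ck,\quad |B|^2\le Cl,\quad \mathbb E(BB^\top\mid X)\preceq CI,\quad (\sqrt{kl}+l)/n\le Ca^2 .
$$

The functions over which we maximize are $z^\top(B+\gamma)$, $z\in\mathbb R^l$, where $\gamma=-\int B\,dy$ satisfies $|\gamma|\le c_0^{-1/2}$. Let $\hat Q$ and $\hat H$ be the symmetric matrices of the quadratic forms $\hat V$ and $\widehat{\operatorname{Var}}$ in the variable $z$.

**Step 1: approximation.** Define $G:L^2(P_Y)\to L^2(P_X)$ by $G\varphi=\mathbb E(\varphi(Y)\mid X)-\mathbb E\varphi(Y)$. Its kernel $g=f/(f_Xf_Y)-1$ is bounded, and $\Sigma^*=\|G\|^2$.

We use the product and composition estimates in $H^s\cap L^\infty$, $s>0$ (Bahouri et al. 2011, Section 2.8), which pass to periodic functions by a cutoff:
$$
\|g_1g_2\|_{H^s}\le C(\|g_1\|_\infty\|g_2\|_{H^s}+\|g_2\|_\infty\|g_1\|_{H^s}),
$$
and $\|1/g_1\|_{H^s}\le C(1+\|g_1\|_{H^s})$ when $c_0\le g_1\le c_1$. With A1 and A2 they give $\int\|g(\cdot,y)\|_{H^s}^2dy\le C$, and likewise in the other variable. If $\Pi_{\mathcal U}$ and $\Pi_{\mathcal V}$ are the orthogonal projections in $L^2(P_X)$ and $L^2(P_Y)$, we deduce
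$$
\|(I-\Pi_{\mathcal U})G\|_2+\|G(I-\Pi_{\mathcal V})\|_2\le Ca. \tag{8}
$$

Put $\mu(X)=\mathbb E(B\mid X)$, $Q=\mathbb E\mu\mu^\top$ and $\lambda=\|Q\|=\|G\Pi_{\mathcal V}\|^2$. Bessel's inequality applied to $g(x,\cdot)$ gives $|\mu|\le C$. From $GG^*=G\Pi_{\mathcal V}G^*+G(I-\Pi_{\mathcal V})G^*$ we get
$$
0\le\Sigma^*-\lambda\le Ca^2. \tag{9}
$$
By (8), we can also write $\mu=\Theta A+r$ with $\Theta=\mathbb EBA^\top$ and $\mathbb E|r|^2\le Ca^2$.

**Step 2: linearization, uniformly in $\varphi$.** Let $\bar P$ be the empirical mean over the whole sample, and put
$$
Z=(\bar P-\mathbb E)B\mu^\top,\quad Z_0=(\bar P-\mathbb E)\mu\mu^\top,\quad \Upsilon=(\bar P-\mathbb E)BB^\top,\quad \Xi=Z+Z^\top-\lambda\Upsilon .
$$
Since $\mu$ is bounded, $\mathbb E\|Z_0\|_2\le Cn^{-1/2}$.

Let $\Omega$ be the event that the empirical Gram matrix of $(1,B)$ is within $1/8$ of the identity. In case (a), also require each $S_i=P_iAA^\top$ to be within $1/2$ of the identity. We have $l\le n^{1-c}$. In case (a) we also have $k\le n^{1-c}$, because $u<4+v$. Hence (3) gives $\mathbb P(\Omega^c)\le C/n$. On $\Omega$, $\|\Upsilon\|\le1/8$ and $\hat H\succeq I/2$.

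**Lemma A.3.** *We have*
$$
\hat Q-\lambda\hat H=Q-\lambda I+\Xi-Z_0+\Delta,
$$
*where $\mathbb E\|\Delta\|\mathbf 1_\Omega\le Ca^2$ in case (a), and $\mathbb E\|\Delta\|\mathbf 1_\Omega\le C(a^2+n^{-1/2})$ in case (b).*

*Proof.* We have $\hat H=I+\Upsilon-(\bar PB)(\bar PB)^\top$, and $\mathbb E|\bar PB|^2=l/n\le Ca^2$. It remains to expand $\hat Q$.

In case (a), $\hat V$ is unchanged when a constant is added to $\varphi$, so we may drop $\gamma$. Put $e=B-\mu$ and $N_i=P_i(e+r)A^\top$. The least squares fit of $B$ in part $i$ is $\Theta A+N_iS_i^{-1}A$. The residual product in part $3$ therefore has matrix
$$
P_3(e+r)(e+r)^\top-N_3S_2^{-1}N_2^\top-N_1S_1^{-1}N_3^\top+N_1S_1^{-1}S_3S_2^{-1}N_2^\top .
$$
Condition on all the inputs, and suppose that the $S_i$ are within $1/2$ of the identity. Each of the last three terms has the form $N_iWN_j^\top$ with $i\ne j$, where $W$ is now deterministic and $\|W\|\le6$.

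Write $N_i=Z_i+D_i$, with $Z_i=P_ieA^\top$ and $D_i=P_irA^\top$. The $Z_i$ are conditionally independent and centred. The $D_i$ are deterministic, with $\|D_i\|_2^2\le2P_i|r|^2$. By Lemma A.2 and (5), the conditional expectation of $\|N_iWN_j^\top\|$ is at most
$$
C\big(a^2+\sqrt{l/n}\,(\|D_i\|_2+\|D_j\|_2)+\|D_i\|_2\|D_j\|_2\big).
$$
Integrating over the inputs gives $Ca^2$. Moreover $\mathbb E\|P_3er^\top\|_2^2\le Cla^2/n\le Ca^4$ and $\mathbb E\|P_3rr^\top\|\le Ca^2$.

The other two parts are treated alike. Up to a remainder of the stated size, $\hat Q$ thus equals
$$
\bar P(BB^\top-ee^\top)=Q+Z+Z^\top-Z_0 .
$$

In case (b), let $A$ list only the nonconstant $\alpha_i$ in $\mathcal U$. This leaves $r$ unchanged, since $\mu$ is centred. Then $\hat Q$ is the symmetric part of $(\Theta+Z_1)(\Theta+Z_2)^\top$, where now $Z_i=(P_i-\mathbb E)(B+\gamma)A^\top$.

We have $\Theta\Theta^\top=Q-\mathbb Err^\top$, and $\mathbb E\|Z_1Z_2^\top\|\le Ca^2$ by Lemma A.2. Next, $Z_i\Theta^\top=(P_i-\mathbb E)(B+\gamma)(\mu-r)^\top$. Its difference from $(P_i-\mathbb E)B\mu^\top$ has expected Hilbert–Schmidt norm at most $C(n^{-1/2}+a\sqrt{l/n})$. After symmetrization, the two leading linear terms sum to $Z+Z^\top$. Finally, $Z_0$ can be absorbed in $\Delta$. ∎

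**Step 3: the largest eigenvalue.** The norm of $\Xi$ can be much larger than $n^{-1/2}+a^2$. Its effect on the largest eigenvalue is smaller, because $Q$ has bounded trace.

**Lemma A.4.** $\mathbb E|\lambda_{\max}(Q-\lambda I+\Xi)|\mathbf 1_\Omega\le C(n^{-1/2}+a^2)$.

*Proof.* Apply (4) with $\xi=B$, $\zeta=\mu$, $\Gamma=Q$ and $b=C\sqrt l$. This gives
$$
(\mathbb E\|Z\|^2)^{1/2}\le C(\sqrt\lambda\,a+a^2). \tag{10}
$$
If $\lambda\le a^2$, we conclude from $|\lambda_{\max}(Q-\lambda I+\Xi)|\le2\|Z\|+\lambda/8$ on $\Omega$.

Assume now that $\lambda>a^2$. Let $\Pi$ project on the eigenvectors of $Q$ with eigenvalue at least $\lambda/2$, and let $p$ be its rank. Then $p\lambda\le2\operatorname{tr}Q\le C$. We need three bounds:
$$
\mathbb E\|\Pi Z\Pi\|\le C(n^{-1/2}+a^2),\quad \mathbb E\|\lambda\Upsilon\Pi\|_2^2\le C\lambda a^2,\quad \mathbb E\|\lambda\Pi\Upsilon\Pi\|_2^2\le C(n^{-1}+a^4). \tag{11}
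$$

The first is (4) in dimension $p$, with $\|\Gamma\|=\lambda$ and $b=C\sqrt l$. For the second, the left side is at most $\lambda^2\,\mathbb E(|B|^2|\Pi B|^2)/n\le C\lambda^2pl/n$.

For the third, rotate $B$ so that $Q$ is diagonal with decreasing entries $\lambda_j$. The functions $w_j=\mu_j/\sqrt{\lambda_j}$, $j\le p$, are orthonormal in $L^2(P_X)$, and $\sqrt{\lambda_j}B_j=\Pi_{\mathcal V}G^*w_j$. Bessel's inequality gives $\sum_{j\le p}(G^*w_j)^2\le C$ pointwise. By (8), the function $\varrho^2=\sum_{j\le p}((I-\Pi_{\mathcal V})G^*w_j)^2$ has mean at most $Ca^2$. Hence $\lambda|\Pi B|^2\le C(1+\varrho^2)$. As $\lambda|\Pi B|^2\le Cl$ too, we get
$$
\lambda^2\mathbb E|\Pi B|^4\le C(\lambda p+la^2)\le C(1+la^2).
$$
Dividing by $n$ proves the third bound.

Let $z$ be a unit vector and $x=|z-\Pi z|$. On $\Omega$,
$$
z^\top(Q-\lambda I+\Xi)z\le\|\Pi\Xi\Pi\|+(6\|Z\|+2\|\lambda\Upsilon\Pi\|)\,x-\tfrac38\lambda x^2 .
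$$
Maximize over $x$ for an upper bound, and take a top eigenvector of $Q$ for a lower bound. This yields
$$
|\lambda_{\max}(Q-\lambda I+\Xi)|\le\|\Pi\Xi\Pi\|+\frac C\lambda\big(\|Z\|^2+\|\lambda\Upsilon\Pi\|^2\big).
$$
The lemma follows from (10) and (11). ∎

Before clipping,
$$
\hat\Sigma_n^*-\lambda=\max_{|z|=1}\frac{z^\top(\hat Q-\lambda\hat H)z}{z^\top\hat Hz}. \tag{12}
$$
On $\Omega$, this is at most $2|\lambda_{\max}(\hat Q-\lambda\hat H)|$ in absolute value. Clipping does not increase the error, and the error is at most one off $\Omega$. Parts (i) and (ii) now follow from (9) and Lemmas A.3 and A.4.

**Step 4: proof of (iii).** Here $a^2=o(n^{-1/2})$ and $v<2$. The hypothesis says that $\Sigma^*$ is a simple eigenvalue of the compact operator $G^*G$. By (8), the gap below the top eigenvalue of $Q$ is eventually at least some $g_0>0$ depending on $f$. For a suitably signed top unit eigenvector $z_1$, the function $\varphi_n=z_1^\top B$ converges to $\varphi_*$ in $L^2$.

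Since $g$ is bounded, $m_n=G\varphi_n\to m_*$ and $G^*m_n\to\Sigma^*\varphi_*$ uniformly. The difference $G^*m_n-\lambda\varphi_n=(I-\Pi_{\mathcal V})G^*m_n$ has $L^2$ norm at most $Ca$ and supremum norm at most $C\sqrt l$. Its fourth moment is thus at most $Cla^2\le Ca^{2-v}$, which tends to zero. Hence $\varphi_n\to\varphi_*$ in $L^4$, and
$$
h_n:=2\varphi_nm_n-m_n^2-\lambda\varphi_n^2\to h\quad\text{in }L^2 .
$$

Put $\Xi'=\Xi-Z_0$. By (3) and (10), $\|\Xi'\|=o_P(1)$ and $\|\hat H-I\|=o_P(1)$. By (10) and (11), $|\Xi'z_1|^2=O_P(a^2)$. When $\|\Xi'\|\le g_0/4$, splitting a unit vector along $z_1$ and its orthogonal complement gives
$$
0\le\lambda_{\max}(Q-\lambda I+\Xi')-z_1^\top\Xi'z_1\le2|\Xi'z_1|^2/g_0 .
$$
Also $z_1^\top\Xi'z_1=(\bar P-\mathbb E)h_n$. Assumption A2 forces $\Sigma^*<1$, so clipping is asymptotically inactive. From (9), (12) and Lemma A.3,
$$
\hat\Sigma_n^*-\Sigma^*=(\bar P-\mathbb E)h+o_P(n^{-1/2}).
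$$
As $\mathbb Eh=0$, this proves the limit law.

For efficiency, consider the paths $f_\tau=f(1+\tau S)$, where $S$ is a trigonometric polynomial centred under $f$. They stay in $\mathcal F$ for small $|\tau|$, and their scores are dense among centred square integrable functions.

The number $\Sigma^*(f)$ is the squared norm of the operator between Lebesgue $L^2$ spaces with kernel $f/\sqrt{f_Xf_Y}-\sqrt{f_Xf_Y}$. This kernel is smooth along the path and its top singular value is simple. Hence $\Sigma^*(f_\tau)$ is differentiable at $0$. Moreover,
$$
\Sigma^*(f_\tau)\ge1-\frac{\mathbb E_\tau(\varphi_*(Y)-m_*(X))^2}{\operatorname{Var}_\tau\varphi_*(Y)},
$$
with equality at $\tau=0$. Both sides therefore have the same derivative at $0$, namely $\mathbb E(hS)$. So $h$ is the efficient influence function. An asymptotically linear estimator with this influence function is efficient (van der Vaart 1998, Lemma 25.23). ∎

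### A.6. Proof of Theorem 3.5

By (7), the densities $f_{\sigma\omega}$ of Section A.4 have $\Sigma^*=\kappa^2\|b_1\|_2^2\|b_2\|_2^2\,\delta_n$, whereas $\Sigma^*=0$ for $f\equiv1$. The testing bound proved there gives the term $\delta_n$.

For the term $n^{-1/2}$, take $f=1+\kappa'\,b_1\otimes b_2$ with $\kappa'=\kappa$ or $\kappa'=\kappa(1+n^{-1/2})$. The Kullback divergence between the two laws of the sample is at most $C\kappa^2$. By (7), the two values of $\Sigma^*$ differ by at least $cn^{-1/2}$. The two-point bound concludes the proof. ∎

### A.7. Proofs of Corollaries 4.1 and 4.2

On $\mathcal F_X$, the quantities $\mathbb E[\mathbb E(\varphi(Y)\mid X)^2]$, $\mathbb E\varphi(Y)$ and $\mathbb E\varphi(Y)^2$ are the integrals of $q_f$ against $\varphi\otimes\varphi$, $\varphi\otimes1$ and $\varphi^2\otimes1$. Estimate them with $\hat q_n$, clip them to $[-1,1]$, and truncate the estimated variance from below at $\kappa_0$. The resulting index has error at most a constant times $\|\hat q_n-q_f\|_2$, uniformly over the transformations considered.

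Conversely, $Y$ is uniform in Section A.4. The functions $\varphi$ used there are centred, and their variances $\|\varphi\|_2^2$ are known and bounded below. For them $\Sigma(\varphi)=\theta(f,\varphi\otimes\varphi)/\|\varphi\|_2^2$, so the lower bound carries over. This proves Corollary 4.1.

For Pick-Freeze triples, the Kullback divergences between the $f_\omega$ are only doubled. The lower bound $c\,\varepsilon_n$ therefore still holds.

For the upper bound, put $J_{-1}=\emptyset$. The block $(J_m\setminus J_{m-1})\times(J_{m'}\setminus J_{m'-1})$ of the coefficient matrix of $q_f$ has at most $C2^{v(m+m')}$ entries. By A1, its Hilbert–Schmidt norm is at most $C2^{-m-m'}$. Estimate by empirical means the blocks with $2^{-m-m'}\ge\varepsilon_n$, and set the others to zero. The squared bias and the variance in $L^2$ are both at most $C\varepsilon_n^2\log n$. The comparison in Corollary 4.2 follows from Theorems 3.2 and 3.3. ∎
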